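\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ifocus}{\textsc{IFocus}\xspace}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stitle}[1]{\medskip\noindent\textbf{#1}}

\title{Sampling with Ordering Guarantees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bar chart drawn from a sample is often good enough if its bars are in the right order. Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld showed that their algorithm \ifocus finds this order using a number of samples governed by the gaps between the bars. Their proof relies on a maximal Hoeffding--Serfling inequality, whose standard derivation combines a forward and a reverse martingale. We prove their theorem, with the same confidence intervals, from Hoeffding's lemma, Markov's inequality and a union bound. The proof follows a single process with negative drift. The first $t$ draws shrink its exponential moment enough to give Serfling's bound, and later draws cannot increase it.
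\end{abstract}

\section{Introduction}

Suppose that an analyst asks for a bar chart of the query
\begin{quote}
\texttt{SELECT STORE, AVG(PRICE) FROM SALES GROUP BY STORE}
\end{quote}
and only wants to compare the stores with one another. A few records settle the rank of a store whose average is far from the rest. Stores with close averages need many more. The \ifocus algorithm of Kim et al.~\cite{kim} exploits this by sampling each store until its confidence interval separates from the others. Their main theorem~\cite[Theorem~3.6]{kim} says that, with probability at least $1-\delta$, the resulting order is correct and the cost of each bar is roughly the inverse square of its distance to the nearest other bar.

The difficulty is probabilistic. Records are drawn without replacement, the intervals are narrowed to take advantage of this, and they must be valid in every round. Kim et al.\ handle this by quoting an inequality that controls the running average from the $t$-th draw onwards. The standard way to obtain it has two parts. A martingale running forward in time controls the average at time $t$. A second martingale, running backward from the end of the data, extends the control to later times.

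We observe that the second part is unnecessary, because the one-step estimate used for the first $t$ draws also handles every later draw. The resulting proof is:
\begin{enumerate}
\item \emph{self-contained}: it uses no lemma of~\cite{kim} and quotes no result on sampling without replacement or on confidence sequences;
\item \emph{shorter}: it needs no reverse martingale, no separate maximal inequality, no estimate for partial sums of $1/j^2$, and no monotonicity of the interval widths;
\item \emph{lossless}: it applies to the intervals of~\cite{kim} with their constants and their finite-population correction.
\end{enumerate}
We keep the three-step outline of~\cite{kim}. Section~\ref{sec:related} compares the two proofs. The lower bound in~\cite{kim} is a separate theorem, which we do not revisit.

\section{Formal Problem Description}

\stitle{Setting:} There are $k\ge2$ groups. Group $i$ is a multiset of $n_i\ge1$ values in $[0,c]$ with average $\mu_i$, and its \emph{gap} is $\eta_i=\min_{j\ne i}|\mu_i-\mu_j|$. A sample from a group is a uniformly random element among those not yet read.

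\stitle{Correct Ordering Property:} Estimates $\nu_1,\dots,\nu_k$ are \emph{correctly ordered} if $\mu_i>\mu_j$ implies $\nu_i>\nu_j$. Given $\delta\in(0,1)$, we want this to hold with probability at least $1-\delta$. The cost is $\sum_i m_i$, where $m_i$ is the number of samples from group $i$.

\stitle{Notation:} We imagine that each group is shuffled in advance and then read in order. Let $\nu_{i,s}$ be the average of the first $\min(s,n_i)$ values of group $i$, whether or not the algorithm reads that far. Logarithms are natural unless a base is shown. Put
\[
v_n(t)=\frac1t\Bigl(1-\frac{t-1}{n}\Bigr)=\frac{n-t+1}{nt},
\qquad
\ell(x)=\log\frac{\pi^2kx^2}{3\delta}.
\]
The function $v_n(t)$ is decreasing in $t$, and it is nondecreasing in $n$ when $t\ge1$. The function $\ell$ is increasing, and $\ell(1)>1$.

\section{The Algorithm and its Analysis}

We recall the algorithm in Section~\ref{sec:alg}, prove correctness in Section~\ref{sec:correct}, and count samples in Section~\ref{sec:count}.

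\subsection{The \ifocus Algorithm}\label{sec:alg}

The algorithm has a constant parameter $\kappa>1$.

\begin{framed}
\noindent In round $1$, draw one sample from each group and declare all groups \emph{active}. Then perform rounds $m=2,3,\dots$ as long as some active group has unread values:
\begin{enumerate}
\item Let $A_m$ be the set of active groups, let $N=\max_{i\in A_m}n_i$, and set
\[
\eps_m=c\,\sqrt{\tfrac12\,v_N(m/\kappa)\,\ell(\log_\kappa m)}.
\]
\item Draw one sample from each group in $A_m$ that has unread values.
\item Deactivate each $i\in A_m$ such that $|\nu_{i,m}-\nu_{j,m}|>2\eps_m$ for all $j\in A_m\setminus\{i\}$.
\end{enumerate}
For each $i$, return the average $\nu_i$ of the values read from group $i$.
\end{framed}

This is Algorithm~1 of~\cite{kim}, with the treatment of exhausted groups made explicit. It is invariant under scaling, so all proofs below take $c=1$.

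If $\kappa$ is huge compared with $k/\delta$, the formula for $\eps_2$ degenerates and can even be imaginary. We therefore assume throughout that
\begin{equation}\label{eq:kappa}
\ell(\log_\kappa2)\ge1/\kappa .
\end{equation}
This holds for all $\kappa\le2$, and more generally for all $\kappa\le2^{\sqrt{k/\delta}}$. No such condition is stated in~\cite{kim}, but the theorem is false without one, and Section~\ref{sec:disc} shows that the threshold in~\eqref{eq:kappa} is sharp.

Its only role is to ensure that the widths are real and that \emph{no group is deactivated in a round $m<\kappa$}. There are no such rounds to check when $\kappa\le2$. Otherwise, let $2\le m<\kappa$. Then $\eps_m^2\ge\frac{\kappa}{2m}\ell(\log_\kappa m)\ge\frac14$: for $m=2$ this is~\eqref{eq:kappa}, and for $m\ge3$ it follows from $\ell(\log_\kappa m)\ge2\log\log_23>\frac12$. Thus $2\eps_m\ge1$, and no two estimates are far enough apart.

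\subsection{Proof of Correctness}\label{sec:correct}

Call a run \emph{good} if, for every round $m\ge\kappa$ that it performs,
\begin{equation}\label{eq:good}
|\nu_{i,s}-\mu_i|\le\eps_m\qquad\text{for all } i\in A_m\text{ and all } s\ge m.
\end{equation}
In words, each width covers the current estimate and all later ones. Step~1 shows that good runs are correct, Step~2 bounds the errors of one group, and Step~3 deduces that most runs are good.

\stitle{Step 1:} This step is deterministic.

\begin{lemma}\label{lem:order}
A good run returns correctly ordered estimates.
\end{lemma}

\begin{proof}
Take two groups. If neither is ever deactivated, both are read in full and their estimates are exact. Otherwise, name them so that $i$ is deactivated in a round $m\ge\kappa$ with $j\in A_m$. Then $\nu_i=\nu_{i,m}$ and $|\nu_{j,m}-\nu_i|>2\eps_m$, so~\eqref{eq:good} gives $|\mu_j-\nu_i|>\eps_m$. By~\eqref{eq:good} again, both $\mu_j-\mu_i$ and $\nu_j-\nu_i$ are within $\eps_m$ of $\mu_j-\nu_i$. Hence they have the same sign.
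\end{proof}

\stitle{Step 2:} We use Hoeffding's lemma~\cite{hoeffding}: if a random variable $X$ lies in an interval of length $w$, then
\begin{equation}\label{eq:hoeffding}
\log\E\,e^{\lambda X}\le\lambda\,\E X+\lambda^2w^2/8\qquad\text{for all real }\lambda.
\end{equation}
(At $\lambda=0$ the left side has value $0$ and derivative $\E X$. Its second derivative is the variance of a distribution on the same interval, so it is at most $w^2/4$.)

The next lemma is the inequality that~\cite{kim} quotes without proof. Our main simplification lies in its proof.

\begin{lemma}\label{lem:tail}
Let $x_1,\dots,x_n$ be a uniformly random ordering of $n$ values in $[0,1]$ with average $\mu$. For every integer $1\le t<n$ and every $\eps>0$,
\[
\Pr\Bigl[\exists m,\ t\le m<n:\ \Bigl|\frac{x_1+\dots+x_m}{m}-\mu\Bigr|\ge\eps\Bigr]
\le2e^{-2\eps^2/v_n(t)}.
\]
\end{lemma}

\begin{proof}
By the symmetry $x\mapsto1-x$, it suffices to bound the probability of an upward deviation by $e^{-2\eps^2/v_n(t)}$. Let $y_m=x_m-\mu-\eps$, so that $y_1+\dots+y_n=-n\eps$, and define
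\[
W_m=\frac{y_1+\dots+y_m}{n-m}\qquad(0\le m<n).
\]
An upward deviation at time $m$ means that $W_m\ge0$.

Condition on the first $m-1$ draws, and write $j=n-m\ge1$. The $j+1$ unread $y$-values sum to $-n\eps-(j+1)W_{m-1}$, so $y_m$ has mean $-\frac{n\eps}{j+1}-W_{m-1}$. Therefore the step
\[
W_m-W_{m-1}=\frac{y_m+W_{m-1}}{j}
\]
has mean $-\frac{n\eps}{j(j+1)}$ and lies in an interval of length $1/j$. Set $\theta=\frac{n-t}{n-t+1}$ and $\lambda=4\theta n\eps$. By~\eqref{eq:hoeffding},
\begin{equation}\label{eq:step}
\E\bigl[e^{\lambda(W_m-W_{m-1})}\bigm| x_1,\dots,x_{m-1}\bigr]
\le\exp\Bigl(-\frac{2\theta n^2\eps^2}{j(j+1)}\Bigl[2-\theta\,\frac{j+1}{j}\Bigr]\Bigr).
\end{equation}
The bracket on the right is at least $1$ during the first $t$ draws, because then $j\ge n-t$. It is at least $0$ for every draw, because $\theta\le1$ and $j\ge1$.

Let $\tau$ be the first $m\ge t$ with $W_m\ge0$, or $n-1$ if there is none, and freeze the process at time $\tau$. The first $t$ steps are always taken. Whether a later step is taken depends only on earlier draws, so by~\eqref{eq:step} no later step increases the expectation of $e^{\lambda W}$. Since $W_0=0$, Markov's inequality gives
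\[
\Pr[W_\tau\ge0]\le\E\,e^{\lambda W_\tau}
\le\exp\Bigl(-2\theta n^2\eps^2\sum_{j=n-t}^{n-1}\frac1{j(j+1)}\Bigr)
=\exp\Bigl(-\frac{2nt\eps^2}{n-t+1}\Bigr),
\]
as the sum telescopes to $\frac{t}{n(n-t)}$.
\end{proof}

\stitle{Step 3:} We apply Lemma~\ref{lem:tail} at the powers of $\kappa$.

\begin{framed}
\begin{theorem}[Correct Ordering]\label{thm:order}
With probability greater than $1-\delta$, the run of \ifocus is good, and hence its estimates are correctly ordered.
\end{theorem}
\end{framed}

\begin{proof}
For each group $i$ and each integer $r\ge1$ with $t_r:=\lceil\kappa^r\rceil<n_i$, Lemma~\ref{lem:tail} shows that
\begin{equation}\label{eq:grid}
(\nu_{i,s}-\mu_i)^2\le\tfrac12\,v_{n_i}(t_r)\,\ell(r)\qquad\text{for all } t_r\le s<n_i,
\end{equation}
except with probability at most $2e^{-\ell(r)}=6\delta/(\pi^2kr^2)$. There are finitely many such pairs $(i,r)$, so these probabilities sum to less than $\delta$.

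Suppose that~\eqref{eq:grid} holds for all these pairs, and take $m,i,s$ as in~\eqref{eq:good}. If $s\ge n_i$, the error is zero. Otherwise let $r=\lfloor\log_\kappa m\rfloor\ge1$. Then $1\le m/\kappa\le t_r\le m\le s<n_i\le N$, so~\eqref{eq:grid} applies. Its right side is at most $\frac12v_N(m/\kappa)\,\ell(\log_\kappa m)=\eps_m^2$. The run is therefore good, and Lemma~\ref{lem:order} finishes the proof.
\end{proof}

\subsection{Sample Complexity of \ifocus}\label{sec:count}

We can now prove the main theorem of~\cite{kim}.

\begin{framed}
\begin{theorem}[Sample Complexity]\label{thm:main}
With probability greater than $1-\delta$, the estimates of \ifocus are correctly ordered and the number of samples is
\[
O\Bigl(c^2\sum_{i=1}^k\frac{\log(k/\delta)+\log\log(ec/\eta_i)}{\eta_i^2}\Bigr).
\]
The implied constant depends only on $\kappa$.
\end{theorem}
\end{framed}

The iterated logarithm is written $\log\log(1/\eta_i)$ in~\cite{kim}. We use the form that is scale invariant and never negative. If some $\eta_i$ is zero, the bound is read as infinite.

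\begin{proof}
By Theorem~\ref{thm:order}, it suffices to count the samples of a good run. Suppose that group $i$, with $\eta_i>0$, is still active after a round $m\ge\kappa$. Then $|\nu_{i,m}-\nu_{j,m}|\le2\eps_m$ for some other $j\in A_m$, so~\eqref{eq:good} gives $\eta_i\le4\eps_m$. Since $v_N(m/\kappa)\le\kappa/m$, squaring yields
\[
m\le a\,(b+2\log\log m),\qquad\text{where } a=8\kappa/\eta_i^2\ge8,\quad b=\ell(1)+2\,|\log\log\kappa|\ge1.
\]
The crude bound $\log\log m\le\sqrt m$ gives $m\le(3ab)^2$, and so $\log m\le6b\log a$. Substituting this back and using $\log(6b)\le2b$, we get $m\le a(5b+2\log\log a)$. The right side exceeds $\kappa$, so it bounds every round after which $i$ is still active. Hence
\[
m_i\le1+a\,(5b+2\log\log a)=O\Bigl(\frac{\log(k/\delta)+\log\log(e/\eta_i)}{\eta_i^2}\Bigr).
\]
Summing over $i$ and undoing the scaling proves the theorem.
\end{proof}

\subsection{Discussion}\label{sec:disc}

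\stitle{Sampling with Replacement:} Kim et al.\ also consider independent draws, for which $v_n(t)$ is replaced by $1/t$. In the proof of Lemma~\ref{lem:tail}, take $W_m=y_1+\dots+y_m$ and $\lambda=4\eps$. The right side of~\eqref{eq:step} becomes $e^{-2\eps^2}$. Stopping at a finite horizon and letting the horizon grow gives the bound $2e^{-2t\eps^2}$. For distinct averages, the rest of the analysis is unchanged.

\stitle{The Range of $\kappa$:} Let $c=1$, $k=2$ and $\delta<1/16$, and suppose that~\eqref{eq:kappa} fails. Since $v_N(2/\kappa)\to\kappa/2$ as $N\to\infty$, for large groups either $\eps_2$ is not real or $\eps_2<1/2$. In the second case, let group $1$ have equally many zeros and ones, and obtain group $2$ from it by changing a zero to a one. With probability tending to $1/16$, group $1$ begins with two ones and group $2$ begins with two zeros. The algorithm then stops in round $2$ with the wrong order. For these $k$ and $\delta$, the theorem therefore holds exactly when~\eqref{eq:kappa} does.

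If one instead reads $\log\log_\kappa m$ as $0$ whenever it is negative, then $\eps_m\ge1/2$ in all rounds $m<\kappa$, and our proof covers every $\kappa>1$ with no condition. The experiments in~\cite{kim} use a variant with $\kappa=1$, which neither their proof nor ours covers.

\section{Related Work}\label{sec:related}

The closest earlier work falls into three groups.

\stitle{Elimination Algorithms:} The algorithm and Theorems~\ref{thm:order} and~\ref{thm:main} are due to Kim et al.~\cite{kim}. We take from them the grid $\kappa^r$, the weights $1/r^2$ and the comparison of $\eps_m$ with $\eta_i/4$. They use the monotonicity of $\eps_m$ twice, in their Lemma~1 and their Theorem~3.2. We avoid the first use by including all later estimates in~\eqref{eq:good}, and the second by rounding $\log_\kappa m$ down and comparing the two factors of $\eps_m^2$ separately. Deactivating groups by means of confidence intervals is familiar from successive elimination for bandits~\cite{evendar}, and iterated-logarithm bounds for that setting appear in~\cite{jamieson}.

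\stitle{Sampling without Replacement:} The normalization by $n-m$ and the factor $1-(t-1)/n$ are due to Serfling~\cite{serfling}. Bardenet and Maillard~\cite{bm} give a modern account with two maximal inequalities (their Theorem~2.4), neither of which is Lemma~\ref{lem:tail}. One has the required factor but covers the times $m\le t$. The other covers $m\ge t$ but has the factor $(1-t/n)(1+1/t)$, which is larger when $t<n/2$. The shortest derivation of Lemma~\ref{lem:tail} that we know from this literature combines four ingredients:
\begin{enumerate}
\item Hoeffding's lemma along the forward martingale~\cite[Proposition~2.2]{bm};
\item Serfling's estimate for partial sums of $1/j^2$~\cite[Equation~(10)]{bm};
\item the reverse martingale property of the sample averages~\cite[Lemma~2.1]{bm};
\item Doob's maximal inequality for the exponential of that reverse martingale.
\end{enumerate}
We keep the first ingredient and build the threshold $\eps$ into the process as a drift. The two bounds on the bracket in~\eqref{eq:step}, together with the freezing argument, replace the other three. We have not found this derivation elsewhere, and we claim no novelty for the inequality itself.

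\stitle{Time-Uniform Bounds:} Freezing a nonnegative process when it crosses a level is the argument behind Ville's inequality~\cite{ville}. The idea that one exponential process can control all times after $t$ is known from the line-crossing inequalities for martingales, which Howard et al.~\cite{howard} develop in general. Our proof of Lemma~\ref{lem:tail} applies that idea to Serfling's process. The union bound over a geometric grid comes from the classical proof of the law of the iterated logarithm. Waudby-Smith and Ramdas~\cite{wsr} use forward supermartingales to build confidence sequences without replacement. Their Hoeffding-type intervals are centered at a reweighted estimator, whereas \ifocus uses the plain sample average.

\section{Conclusions}

The guarantees of \ifocus follow from the one-step estimate~\eqref{eq:step}. On the first $t$ draws it yields the finite-population correction, and on the remaining draws it yields uniformity in time. A union bound and the triangle inequality then give both the ordering and the sample complexity.

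\end{document}
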